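# The Cost of an Active-Set Newton Step in Convection-Diffusion Control: State versus Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the linear system of an active-set Newton step is harder to solve than the state equation. We consider upwind finite differences on a uniform three-dimensional grid with $n$ nodes, and assume that the discrete operator has a positive definite symmetric part. We construct a wind, of period three mesh widths and polynomially large amplitude, for which the active set alone can encode any sparse integer linear system with polynomially bounded data and inverse. Solving the resulting state-constrained Newton systems in $O(n^{4/3-\delta})$ operations, for some $\delta>0$, would give a subquadratic algorithm for all such sparse systems. In contrast, a randomized method solves control-constrained Newton systems with polynomially conditioned data in $\tilde O(n^{5/4})$ operations per digit, for every admissible wind and every active set. The same bound holds for state and mixed constraints if the operator is also column diagonally dominant. Operations are counted in exact arithmetic. The separation between the two kinds of constraints is conditional on the absence of a subquadratic sparse solver.

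## 1. The problem

On $\Omega=(0,1)^3$, consider the optimal control problems

$$
\min_{y,u}\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\nu2\|u\|_{L^2}^2
\quad\text{s.t.}\quad
\begin{cases}-\Delta y+\beta\cdot\nabla y=u&\text{in }\Omega,\\ y=0&\text{on }\partial\Omega,\\ a\le\alpha_uu+\alpha_yy\le b&\text{in }\Omega.\end{cases}
$$

The choices $(\alpha_u,\alpha_y)=(1,0)$, $(\epsilon,1)$ and $(0,1)$ give control constraints (CC), mixed constraints (MC) and state constraints (SC). We describe them by the single parameter

$$\kappa=\sqrt\nu\,\alpha_y/\alpha_u\in[0,\infty],$$

which equals $0$, $\sqrt\nu/\epsilon$ and $\infty$, respectively.

Porcelli, Simoncini and Tani [13] precondition the Newton systems of this family by two convection-diffusion-reaction solves. They prove that the preconditioned spectrum is uniformly bounded when no index is active, when every index is active, and when $\kappa=1$. In these cases a Newton step costs about as much as the state equation. It is natural to ask whether a better preconditioner could achieve this in general, or whether an active set can create a harder problem. We show that the answer depends on the kind of constraint.

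1. For one explicit periodic wind, state constraints can encode any sparse integer system with polynomially bounded data and inverse. Any exponent below $4/3$ for these Newton systems would give a subquadratic solver for all such systems (Theorem 5.3 and Corollary 5.4).
2. With mixed constraints and $1\le\kappa\le n^{O(1)}$, the preconditioner of [13] costs $\tilde O(n\sqrt\kappa)$ for this wind. A smaller power of $\kappa$ would improve on conjugate gradients for all seven-point systems with bounded integer entries (Corollary 5.5).
3. Control-constrained systems with polynomially conditioned data can be solved in $\tilde O(n^{5/4})$ operations, for this wind and for every other wind satisfying (2.1) below (Theorem 6.1).

The wind in the first two statements varies on the mesh scale and is not discretely divergence free. We make no hardness claim for smooth winds.

Section 2 describes the discrete problem, and Section 3 reviews related results. Section 4 bounds the spectrum for the factorized approximation of [13]. Section 5 constructs the wind, Section 6 presents the new preconditioner, and Section 7 concludes. Two technical proofs are given in the appendix.

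Norms without subscripts are Euclidean, $\mathbf 1$ is the vector of ones, and $\le$ between matrices is entrywise. For positive definite matrices, $X\approx_cY$ means $c^{-1}Y\preceq X\preceq cY$, and we omit $c$ when it is an absolute constant. The symbol $\tilde O$ hides powers of the logarithm of the problem size. "With high probability" means with probability at least $1-n^{-c}$ for any prescribed constant $c$.

## 2. The discrete setting

### 2.1. The upwind discretization

Take interior nodes $\{1,\dots,m\}^3$, with $n=m^3$ and $h=1/(m+1)$. Grid functions vanish at boundary nodes. The mass matrix is $M=h^3I$ and the PDE matrix is $L=h(K+C)$. Here $K$ is the seven-point Laplacian with diagonal entries $6$, and

$$(Cy)_v=\sum_{j=1}^3h|\beta_j(v)|\,\big(y_v-y_{v-\operatorname{sign}(\beta_j(v))e_j}\big).$$

We call a term $\omega(y_v-y_u)$ of this sum an *arc* $u\to v$ of weight $\omega$. A set of weighted arcs between neighboring nodes comes from a wind provided that at most one arc enters each node along each coordinate axis.

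The matrix $L$ has nonpositive off-diagonal entries, and $L\mathbf 1\ge0$. As in the experiments of [13], we assume throughout that

$$L+L^T\succ0.\tag{2.1}$$

### 2.2. The Newton matrix and its Schur complement

For an active set $\mathcal A$, let $P_{\mathcal A}$ select the active components, and put $\Pi=P_{\mathcal A}^TP_{\mathcal A}$ and $Q=I-\Pi$. The Newton matrix is

$$
J=\begin{bmatrix}M&0&L^T&\alpha_yP_{\mathcal A}^T\\0&\nu M&-M&\alpha_uP_{\mathcal A}^T\\L&-M&0&0\\\alpha_yP_{\mathcal A}&\alpha_uP_{\mathcal A}&0&0\end{bmatrix}.
$$

Every set $\mathcal A$ can occur. With no lower bound and a zero starting guess, the first active set is $\{i:b_i<0\}$.

The block elimination in [13, Section 4] reduces a system with $J$, in $O(n)$ operations, to one with a sparse positive definite matrix $\mathbb S$. Conversely, the $(3,3)$ block of $J^{-1}$ is $-\nu\mathbb S^{-1}$. We therefore work with $H=h^{-3}\mathbb S$. Put

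$$F=\sqrt\nu\,h^{-2}(K+C),\qquad\gamma_2=\frac1{1+\kappa^2},\qquad\gamma_1=1-\gamma_2 .$$

The formula for $\mathbb S$ in [13] then reads

$$z^THz=\|QF^Tz\|^2+\|Qz\|^2+\big\|\Pi(\sqrt{\gamma_2}F^T+\sqrt{\gamma_1}I)z\big\|^2.\tag{2.2}$$

To *solve the Newton system to accuracy $\tau$* means to find, for a given $f$, a vector $z$ with $\|z-H^{-1}f\|_H\le\tau\|H^{-1}f\|_H$.

The approximation to $H$ proposed in [13] is $F_1F_1^T$, where

$$F_1=FD+Q+\sqrt{\gamma_1}\,\Pi,\qquad D=Q+\sqrt{\gamma_2}\,\Pi .$$

For $\kappa<\infty$ we have $F_1=(F+Q+\kappa\Pi)D$, and for $\kappa=\infty$ the matrix $F_1=FQ+I$ is block triangular. In both cases (2.1) implies that $F_1$ is a nonsingular M-matrix, so $F_1^{-1}\ge0$.

## 3. Overview of related results

Without bound constraints, Pearson and Wathen [11] obtain the spectral interval $[\frac12,1]$. With bound constraints, Herzog and Sachs [5] and Schiela and Ulbrich [14] give estimates that depend on the regularization parameters. The interval in [13] is $[\frac12,3]$ for $\kappa=1$. The CC and SC estimates in [13], and the extension to sparse controls in [12], involve norms that depend on the mesh and on the active set. These works analyze particular preconditioners. We know of no earlier hardness result for the Newton systems themselves.

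A cost independent of the parameters is provided by nested dissection [10]. In three dimensions it takes $O(n^2)$ operations. With fast matrix multiplication the exponent becomes $2\omega/3\ge4/3$, where $\omega$ is the matrix multiplication exponent.

For a general system with $N$ nonzero entries, conjugate gradients on the normal equations take $O(N^2)$ arithmetic operations. Kelner [7] obtains $\tilde O(N^2)$ bit operations for polynomially conditioned inputs. We know of no $O(N^{2-\delta})$ algorithm, even in exact arithmetic. Among methods that access a general matrix only through products, the dependence of conjugate gradients on the condition number is optimal [4].

The state equation is much easier. We use the following result of Cohen et al. [1], whose solver consists of a randomized setup followed by a fixed number of preconditioned Richardson steps.

**Fact 3.1.** *Let $X$ be a nonsingular, row or column diagonally dominant M-matrix of order $n$, with $O(n)$ nonzero entries and condition number $n^{O(1)}$. For any constant $c$, one can construct with high probability a linear operator $\Gamma$ with $\|\Gamma X-I\|\le n^{-c}$. The construction, and each product with $\Gamma$ or $\Gamma^T$, take $\tilde O(n)$ operations.*

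Several ideas below come from other settings. Kyng and Zhang [9] introduced hardness reductions between classes of linear systems, which pass through equations with few terms. The layout of $N$ wires in a cube of side $O(\sqrt N)$ goes back to Kolmogorov and Barzdin [8]. Section 6 uses the bit tests of Cormode and Muthukrishnan [3] and recursive column sampling in the spirit of [2]. A cube-root balance between learning a matrix and iterating with it appears in the work of Karmarkar, O'Carroll and Sidford on matrix games [6].

## 4. The factorized approximation

Let $Z=QF_1^{-T}\ge0$. For $g=F_1^Tz$ we have $Qz=Zg$, and (2.2) becomes

$$z^THz=\|g-Zg\|^2+\|Zg\|^2 .\tag{4.1}$$

In particular,

$$H\approx_3F_1(I+Z^TZ)F_1^T.\tag{4.2}$$

The following energy estimate is the baseline for the next two sections.

**Proposition 4.1.** *For $0<\kappa<\infty$ and every active set, the eigenvalues of the pencil $(H,F_1F_1^T)$ lie in $[\frac12,\,1+\frac12(\kappa+\kappa^{-1})]$. The right endpoint also bounds $\|Z\|^2$.*

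*Proof.* The lower bound follows from (4.1). For the upper bound,

$$
0\le z^TF^Tz=\langle Qz,g-Qz\rangle+\frac{\langle\Pi z,g-\sqrt{\gamma_1}z\rangle}{\sqrt{\gamma_2}}
\le\langle Qz,g-Qz\rangle+\frac{\|g\|^2}{4\sqrt{\gamma_1\gamma_2}} .
$$

Now use $z^THz=\|g\|^2-2\langle Qz,g-Qz\rangle$ and $(\gamma_1\gamma_2)^{-1/2}=\kappa+\kappa^{-1}$. The last assertion follows from $\|Zg\|^2\le z^THz$. ∎

## 5. A universal wind for state and mixed constraints

Let $X$ and $Y$ be positive definite. We say that $X$ *contains $Y$ with constant $c$* if there is a matrix $E$, whose columns are distinct coordinate vectors up to sign, such that

$$c^{-1}x^TYx\le\min_{E^Tz=x}z^TXz\le c\,x^TYx\qquad\text{for all }x .$$

Equivalently, $E^TX^{-1}E\approx_cY^{-1}$. A preconditioner for $X$ therefore yields one for $Y$. The relation is transitive, and the constants multiply.

### 5.1. The wind

Let $m=3q$. For $a\in\{0,\dots,q-1\}^3$, the *cell* $a$ consists of the nodes $3a+(i,j,k)$ with $1\le i,j,k\le3$. We abbreviate such a node by $ijk$. Fix a finite $t\ge1$ and put $w=100t$. The wind $\beta_t$ has three kinds of arcs, repeated periodically. We keep every arc whose head is an interior node.

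*Supply arcs* have weight $wm^2$. They run in the direction $e_1$ along the whole of each grid line through the nodes $111,211,311$.

*Path arcs* have weight $w$. In each cell they form the path $v_0\to v_1\to\dots\to v_{10}$ given by

$$111\to112\to122\to222\to322\to332\to333\to323\to223\to233\to232 .$$

*Cross arcs* have weight $\sqrt t$. They leave four *switch* nodes in each cell, as listed below. With each switch we associate a linear form in variables $x_a$, one variable per cell.

| Switch in cell $a$ | Heads of its arcs | Linear form |
|---|---|---|
| $133$ | $233$ in $a$; $333$ in $a-e_1$ | $x_a-x_{a-e_1}$ |
| $212$ | $222$ in $a$; $232$ in $a-e_2$ | $x_a-x_{a-e_2}$ |
| $321$ | $322$ in $a$; $323$ in $a-e_3$ | $x_a-x_{a-e_3}$ |
| $132$ | $232$ in $a$; $332$ in $a-e_1$; $112$ in $a+e_2$ | $x_a-x_{a-e_1}-x_{a+e_2}$ |

The path arcs enter $v_1,\dots,v_{10}$ along the axes $3,2,1,1,2,3,2,1,2,3$. Cross arcs enter $v_1,v_3,v_4,v_5,v_6,v_7,v_9$ along the axes $2,2,3,1,1,3,1$, and they enter $v_{10}$ along the axes $1$ and $2$. No node receives two arcs along one axis, so these arcs do define a wind.

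A *lattice matrix* is a matrix whose rows are distinct forms from the table, involving only cells of the grid.

**Proposition 5.1.** *The wind $\beta_t$ satisfies (2.1). Let $\nu=h^4$ and $t\le\kappa\le\infty$. For every lattice matrix $B$ there is an active set, independent of $t$, for which $H$ contains $I+tB^TB$ with an absolute constant.*

*Proof.* We first show that $y^T(C+\frac12K)y\ge0$, which implies (2.1). The form $y^TKy$ is the sum of $(y_v-y_u)^2$ over all grid edges. The cross arcs lie on distinct edges, and each satisfies

$$\sqrt t\,y_v(y_v-y_u)+\tfrac12(y_v-y_u)^2\ge-\tfrac t2y_v^2 .$$

In one cell, write $y_i=y_{v_i}$ and $\mathcal D=y_{10}^2+\sum_{i=1}^{10}(y_i-y_{i-1})^2$. The path arcs contribute $\frac w2(\mathcal D-y_0^2)$. Since $y_i^2\le10\mathcal D$ for $i\ge1$, the nine cross arcs entering the path contribute at least $-45t\mathcal D$. The total for the cell is therefore at least $-\frac w2y_0^2$. A supply line with values $s_1,\dots,s_m$, and $s_0=0$, contributes

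$$wm^2\sum_is_i(s_i-s_{i-1})\ge\frac{wm^2}2\sum_i(s_i-s_{i-1})^2\ge\frac w2\sum_is_i^2 .$$

This absorbs the terms $-\frac w2y_0^2$ and proves the claim.

Now declare *inactive* the supply nodes, the nodes $v_1,\dots,v_9$ of every cell, and the switches whose forms are rows of $B$. All other nodes are active. Since $\nu=h^4$, we have $F=K+C$.

No supply node is active, so $\|\Pi F^T\|=O(t)$. Also $\sqrt{\gamma_2}\le1/t$, and hence the last term in (2.2) is $O(\|z\|^2)$. On the active components, $\Pi(\sqrt{\gamma_2}F^T+\sqrt{\gamma_1}I)\Pi$ has symmetric part at least $I/\sqrt2$. Thus

$$\|\Pi z\|\le\sqrt2\,\|\Pi(\sqrt{\gamma_2}F^T+\sqrt{\gamma_1}I)z\|+O(\|Qz\|).$$

Together with $\|K\|\le12$, these estimates give

$$H\approx I+FQF^T\approx I+CQC^T .\tag{5.1}$$

The entries of $QC^Tz$ are of three kinds.

- At a supply node $u$, the entry is $wm^2(z_u-z_{u+e_1})$, with the additional term $-wz_{v_1}$ if $u=v_0$.
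- At $v_i$, for $1\le i\le9$, it is $r_i=(w+c_i\sqrt t)z_{v_i}-wz_{v_{i+1}}$, where $c_i\in\{0,1\}$.
- At an inactive switch, it is $-\sqrt t$ times the sum of $z$ over the heads of its arcs.

Let $\xi_a$ be the value of $z$ at $v_{10}$ in cell $a$, and define $E$ by $(E^Tz)_a=x_a=(-1)^{a_1+a_2+a_3}\xi_a$. The formula for $r_i$ gives

$$|z_{v_i}-\xi_a|\le|z_{v_{i+1}}-\xi_a|+\frac{\sqrt t\,|\xi_a|+|r_i|}{w}.$$

Consequently $\sqrt t\,|z_{v_i}-\xi_a|\le|\xi_a|+\sum_{j=1}^9|r_j|$ for $1\le i\le10$. Up to the signs of its components, the vector of switch entries therefore equals

$$\sqrt t\,Bx+O(\|x\|+\|r\|),\tag{5.2}$$

where $r$ collects the path entries of all cells and the error is measured in norm. By (5.1), $\|x\|^2+t\|Bx\|^2=O(z^THz)$.

Conversely, let $x$ be given. Determine the path values from $r=0$, so that $|z_{v_i}|\le|x_a|$ for $i\ge1$. Determine the supply values by requiring the supply entries of $C^Tz$ to vanish. Each supply value is then $m^{-2}$ times a sum of at most $m$ values $z_{v_1}$ along its line. Set all remaining values to zero. Then $\|z\|=O(\|x\|)$, and (5.1) and (5.2) give $z^THz=O(\|x\|^2+t\|Bx\|^2)$. ∎

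### 5.2. Encoding a matrix in the active set

A *triple* is a form $x_i-x_j-x_k$, whose indices need not be distinct. Its three positions are its *ports*, and each port is labeled by its variable. Given a list of triples, we join the ports carrying each label into a chain, and call the links *wires*. The proof of the following lemma is in the appendix.

**Lemma 5.2.** *Let $T$ be a matrix whose rows are triples, with each variable labeling between $1$ and $\rho$ ports. Place the triples at distinct points of $\{1,\dots,m_1\}^2\times\{1,\dots,m_2\}$. Suppose that the ends of every wire differ by at most $d\ge1$ in the first two coordinates and by at most $1$ in the third.*

*Then there is a lattice matrix $B$, on a box of $O(m_1)\times O(m_1)\times O(dm_2)$ cells, such that $I+tB^TB$ contains $I+tT^TT$ with constant $O(\rho^2d)$ for every $t\ge0$. It can be constructed in time nearly linear in the volume of the box.*

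**Theorem 5.3.** *Take the wind $\beta_t$, with $\nu=h^4$ and $1\le t\le\kappa\le\infty$. Let $A$ be a square integer matrix with entries bounded in modulus by $\Lambda\ge2$. There are a grid and an active set for which $H$ contains $I+tA^TA$ with constant $c$, with the following bounds.*

*i) If $A$ has a seven-point stencil on a cubic grid with $N$ nodes, then $n\le cN$, and $c$ depends only on $\Lambda$.*

*ii) If the order of $A$ and its number of nonzero entries are at most $N$, and $\Lambda\le N^{O(1)}$, then $n=O((N\log N)^{3/2})$ and $c\le N^{O(1)}$.*

*The active set and $c$ do not depend on $t$, and the active set is computed in $\tilde O(n)$ operations.*

*Proof.* We evaluate each $(Ax)_i$ by additions and subtractions, introducing a new variable at every step. Start a running sum at $x_i-x_i$. For each nonzero $A_{ij}$, form $2x_j,4x_j,\dots$ by doubling, and add or subtract the terms in the binary expansion of $A_{ij}x_j$.

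A step $u=v+v'$ is represented by the triple $u-v-v'$, and a step $u=v-v'$ by $v-u-v'$. If $s$ is the final sum, append the triple $s-s-s$. This gives a matrix $T$ with $O(N\log\Lambda)$ rows.

Exact evaluation extends any $x$ to a vector $\tilde x$ with $\|T\tilde x\|=\|Ax\|$ and $\|\tilde x\|^2\le c'\|x\|^2$. For an arbitrary extension $\tilde x$, the number $(Ax)_i$ is a combination of the values of the triples of row $i$, with coefficients $O(\Lambda)$. Hence $\|Ax\|^2\le c'\|T\tilde x\|^2$. Here $c'$ depends only on $\Lambda$ in case i), and $c'\le N^{O(1)}$ in case ii). Thus $I+tT^TT$ contains $I+tA^TA$ with constant $c'$.

In case i), each row produces at most $\ell=O(\log\Lambda)$ triples. Place those of node $(i,j,k)$ at the points $(\ell i+s,j,k)$, $0\le s<\ell$, and order each chain by its third coordinate. Every original variable occurs in its own row, so no wire skips a level. Lemma 5.2 applies with $m_1,m_2=O(N^{1/3})$ and $d,\rho=O(1)$, where the constants depend on $\Lambda$.

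In case ii), place the triples arbitrarily in a square, with $m_2=1$ and $m_1=d=O(\sqrt{N\log N})$.

In both cases, choose $q$ so that the grid of cells contains the resulting box, and apply Proposition 5.1. ∎

### 5.3. Consequences for the Newton systems

**Corollary 5.4 (state constraints).** *Fix $\nu\in(0,1]$, or take $\nu=h^4$, and let $\theta\ge1$. Suppose that the SC Newton systems with wind $\beta_t$, $t\le n^{O(1)}$, can be solved to accuracy $\frac12$ in $\tilde O(n^\theta)$ operations for every active set.*

*Let $Ax=b$ be a nonsingular integer system with $N$ nonzero entries, whose entries and $\|A^{-1}\|$ are bounded by $N^{O(1)}$. Then a solution with residual below any prescribed inverse power of $N$ can be found in $\tilde O(N^{3\theta/2})$ operations. This is subquadratic if $\theta<4/3$.*

*Proof.* Apply Theorem 5.3 ii) to

$$A'=\begin{bmatrix}A&-b\\0&0\end{bmatrix},$$

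which has the null vector $v=(A^{-1}b,1)$. In the SC case $H=I+\nu h^{-4}(K+C)Q(K+C)^T$. Replacing $\nu=h^4$ by any $\nu\in[h^4,1]$ therefore changes the constant $c$ by a factor of at most $h^{-4}$, and $c$ remains polynomial in $N$.

Let $e$ be the last coordinate vector, $f=Ee$ and $\mathcal E=f^TH^{-1}f$. Then

$$\mathcal E\ge c^{-1}e^T(I+tA'^TA')^{-1}e\ge\frac1{c\|v\|^2}.$$

A solution $z$ of accuracy $\frac12$ satisfies $f^Tz\ge\mathcal E/2$ and $z^THz\le9\mathcal E/4$. Write $E^Tz=(x,\xi)$, so that $\xi=f^Tz$. Since $t\|Ax-\xi b\|^2\le c\,z^THz$, we obtain

$$\|A(x/\xi)-b\|^2\le\frac{9c}{t\mathcal E}\le\frac{9c^2\|v\|^2}{t}.$$

It remains to take $t$ equal to a sufficiently large power of $N$. ∎

**Corollary 5.5 (mixed constraints).** *Let $\nu=h^4$, $1\le t=\kappa\le n^{O(1)}$ and $\theta\ge0$. Suppose that, for the wind $\beta_t$, all such $\kappa$ and every active set, an operator $\mathcal P\approx_2H^{-1}$ can be constructed and applied in $\tilde O(n\kappa^\theta)$ operations.*

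*Then every seven-point system of order $N$ on a cubic grid, with bounded integer entries and a given bound $\|A^{-1}\|\le\chi$, where $1\le\chi\le N^{O(1)}$, can be solved in $\tilde O(N\chi^{2\theta})$ operations per digit.*

*Proof.* Take $\kappa=\chi^2$, so that $I+\kappa A^TA\approx_2\kappa A^TA$. By Theorem 5.3 i), $\kappa E^T\mathcal PE$ approximates $(A^TA)^{-1}$ within a constant factor. Use it to precondition the normal equations. ∎

By Proposition 4.1 and Fact 3.1, Chebyshev iteration with the preconditioner of [13] satisfies the hypothesis with $\theta=\frac12$. The conclusion is then the usual cost $\tilde O(N\chi)$ of conjugate gradients on the normal equations. Any smaller $\theta$ would improve this cost for the whole class, which includes indefinite Helmholtz matrices with variable, bounded integer coefficients.

## 6. A new preconditioner for control constraints

**Theorem 6.1.** *Let $L$ be any upwind matrix satisfying (2.1), and let $F_1$ have condition number $n^{O(1)}$. Assume that either*

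*a) $\kappa\le1$, which includes the CC case, or*

*b) $\kappa\ge1$ and $L^T\mathbf 1\ge0$.*

*Put $k=\min\{n^{1/4},(\kappa+\kappa^{-1})^{1/3}\}$. For every active set, a randomized algorithm solves the Newton system to accuracy $\tau\in(0,1)$, with high probability, in $\tilde O(nk\log(2/\tau))$ operations.*

The condition $L^T\mathbf 1\ge0$ is a discrete form of $\nabla\cdot\beta\le0$, and it holds for all constant winds. The hypotheses enter through the following bound.

**Lemma 6.2.** *The column sums of $Z$ are at most $\sqrt2$ in case a), and its row sums are at most $\sqrt2$ in case b).*

*Proof.* In case a), $F_1D^{-1}\mathbf 1=(F+Q+\kappa\Pi)\mathbf 1\ge Q\mathbf 1$. Multiplying by $F_1^{-1}\ge0$ gives $Z^T\mathbf 1\le D^{-1}\mathbf 1\le\sqrt2\,\mathbf 1$. In case b), $F_1^T\mathbf 1\ge\mathbf 1/\sqrt2$, and we multiply by $Z\ge0$. ∎

In particular $\|Z\|_F^2\le2n$. The trace argument of Spielman and Woo [15] then bounds the number of conjugate gradient steps with the preconditioner of [13] by $O(n^{1/3})$ per digit. This gives the exponent $4/3$, which is exactly the threshold in Corollary 5.4. To go below it, we compute a cheap approximation to the large rows of $Z$.

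### 6.1. Approximating a nonnegative matrix

A *sampling matrix of rate $p$* is a diagonal matrix with independent entries, equal to $p^{-1/2}$ with probability $p$ and to $0$ otherwise. Below, $c_0$ is a sufficiently large constant.

**Lemma 6.3.** *Let $0<\eta\le\frac12$. Let $G$ have $n^{O(1)}$ rows, and columns of squared norm at most $p\eta^2/(c_0\log n)$. If $\Phi$ is a sampling matrix of rate $p$, then with high probability*

$$(1-\eta)(I+GG^T)\preceq I+G\Phi^2G^T\preceq(1+\eta)(I+GG^T).$$

*Proof.* Put $u_j=(I+GG^T)^{-1/2}Ge_j$ and $s=\eta^2/(c_0\log n)$. The matrices $(\Phi_{jj}^2-1)u_ju_j^T$ are independent, have mean zero and have norm at most $s$. Their variances sum to at most $sI$. By the matrix Bernstein inequality [16], their sum has norm exceeding $\eta$ with probability at most $2r\exp(-\eta^2/(2s+2s\eta/3))$, where $r$ is the number of rows of $G$. ∎

The next lemma, proved in the appendix, removes the large entries of a matrix that is available only through products.

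**Lemma 6.4.** *Let $X\ge0$ have order $N\le n$, with $\|X\|\le\sigma$ and $0<\delta\le1\le\sigma$. Using $\tilde O(\sigma^2/\delta)$ products with $X$ and $X^T$, and $\tilde O(N\sigma^2/\delta)$ further operations, one can list the nonzero entries of a matrix $S$ with $0\le S\le X$. With high probability, every row and column of $X-S$ has squared norm at most $\delta$.*

The small entries cannot be discarded, because together they may have norm comparable to $\sigma$. We represent them by alternating the two lemmas.

**Proposition 6.5.** *Let $X\ge0$ have order $N\le n$, with $\|X\|\le\sigma$ and $1\le\sigma\le n^{O(1)}$. Using $\tilde O(\sigma^2)$ products with $X$ and $X^T$, and $\tilde O(N\sigma^4)$ further operations, one can construct with high probability an operator $\tilde X$ with*

$$\|X-\tilde X\|=O(\log^{3/2}n).$$

*A product with $\tilde X$ or $\tilde X^T$ takes $\tilde O(N\sigma^3)$ operations and does not use $X$.*

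*Proof.* Put $\ell=\lceil c_0\log n\rceil$, $\eta=1/(2\ell)$ and $\delta=\eta^2/(4\ell c_0\log n)$. All sampling matrices have rate $\frac12$ and are drawn afresh. To *split* a matrix means to write it as $S+R$ by Lemma 6.4, with this $\delta$. We work on the event that all $O(\ell^2)$ uses of the two lemmas succeed.

*Step 1: a sparse upper bound.* Let $R\ge0$ have norm $O(\sigma)$, and rows and columns of squared norm at most $\delta$. Starting from $R^{(0)}=R$, sample the rows and split:

$$\Psi_iR^{(i-1)}=S^{(i)}+R^{(i)},\qquad i=1,\dots,\ell .$$

The spectral norm is monotone on nonnegative matrices. By Lemma 6.3, each round therefore increases $1+\|R^{(i)}\|^2$ by a factor of at most $1+\eta$, and all norms remain $O(\sigma)$. A deleted row stays zero, so $R^{(\ell)}=0$ with high probability.

Write $|x|_i^2=\|x\|^2+\|R^{(i)}x\|^2$. Lemma 6.3 and the triangle inequality give

$$\sqrt{1-\eta}\,|x|_{i-1}\le|x|_i+\|S^{(i)}x\|.$$

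Let $G$ be the matrix obtained by stacking $S^{(1)},\dots,S^{(\ell)}$. Iterating the last inequality yields

$$\|Rx\|\le\sqrt2\,\big(\|x\|+\sqrt\ell\,\|Gx\|\big).\tag{6.1}$$

The matrix $G$ has $\tilde O(N\sigma^2)$ nonzero entries and norm $\tilde O(\sigma)$. Since $0\le S^{(i)}\le\sqrt2R^{(i-1)}$, its columns have squared norm at most $2\ell\delta$. Hence Lemma 6.3 applies to $G$.

*Step 2: removing half of the columns.* Draw $\Phi$ and define

$$V=\Phi G^T(I+G\Phi^2G^T)^{-1}G .$$

For $u=(I+G\Phi^2G^T)^{-1}Gx$ we have $Vx=\Phi G^Tu$ and $G(x-\Phi Vx)=u$. Therefore

$$\|Vx\|^2+\|G(x-\Phi Vx)\|^2=x^TG^T(I+G\Phi^2G^T)^{-1}Gx\le\frac{\|x\|^2}{1-\eta}.$$

Applying (6.1) to $x-\Phi Vx$ gives $\|R-R\Phi V\|=O(\sqrt\ell)$.

Now replace the inverse in $V$ by a Chebyshev polynomial approximation of degree $\tilde O(\sigma)$, chosen so that $V$ changes by at most $\eta/\sigma$ in norm. Then

$$\|V\|\le1+2\eta,\qquad\|R-R\Phi V\|=O(\sqrt\ell),\tag{6.2}$$

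and a product with $V$ or $V^T$ costs $\tilde O(N\sigma^3)$.

*Step 3: recursion.* Split $X=S_0+R_0$. For $j=0,\dots,\ell-1$, apply Steps 1 and 2 to $R_j$, obtaining $\Phi_j$ and $V_j$, and then split $R_j\Phi_j=S_{j+1}+R_{j+1}$. As in Step 1, the norms remain $O(\sigma)$ and $R_\ell=0$ with high probability. Set

$$\tilde X=S_0+\sum_{j=1}^\ell S_jV_{j-1}\cdots V_0 .$$

The error telescopes:

$$X-\tilde X=\sum_{j=0}^{\ell-1}(R_j-R_j\Phi_jV_j)\,V_{j-1}\cdots V_0 .$$

By (6.2), its norm is $O(\ell^{3/2})$.

A product with any matrix that we split requires one product with $X$ or $X^T$, together with $O(\ell)$ sparse and diagonal products. The latter cost $\tilde O(N\sigma^2)$. There are $\tilde O(\sigma^2)$ such products in total, which gives the stated setup cost. ∎

### 6.2. Assembling the preconditioner

We use two standard operations.

(C) If a preconditioner for $Y$ has condition number at most $\theta$, then $O(\sqrt\theta\log(2/\eta))$ Chebyshev steps give a symmetric operator $\mathcal P\approx_{1+\eta}Y^{-1}$.

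(W) If $\mathcal P\approx_{1+\eta}(I+GG^T)^{-1}$ and $\eta\le1/(2+2\|G\|^2)$, then $I-G^T\mathcal PG\approx_2(I+G^TG)^{-1}$. Indeed, by the Woodbury identity the two sides differ by at most $\eta$ in norm.

**Proposition 6.6.** *Let $W\ge0$ have order $n$ and column sums at most $2$, and let products with $W$ and $W^T$ cost $\tilde O(n)$. Suppose that either $k=n^{1/4}$, or $1\le k<n^{1/4}$ and $\|W\|^2=O(k^3)$. With high probability, one can construct and apply approximations within a factor $2$ to $(I+W^TW)^{-1}$ and $(I+WW^T)^{-1}$ in $\tilde O(nk)$ operations.*

*Proof.* Compute $W\mathbf 1$ and divide the rows of $W$ into three submatrices.

- $W_0$ contains the rows with sum at most $k^2$.
- If $k=n^{1/4}$, then $W_2$ contains the rows with sum above $k^3$. Otherwise it is empty.
- $W_1$ contains the remaining rows.

The entries of $W$ sum to at most $2n$. Hence $W_1$ has at most $2n/k^2$ rows and $W_2$ has at most $2k$. The inequality $\|\cdot\|^2\le\|\cdot\|_1\|\cdot\|_\infty$ and the hypothesis give $\|W_0\|^2\le2k^2$ and $\|W_1\|^2=O(k^3)$.

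The columns of $G=W_1/k$ have squared norm at most $4/k^2$. Sample them at rate $\min\{1,16c_0k^{-2}\log n\}$, and let $X$ consist of the retained columns of $G\Phi$. By Lemma 6.3, $I+XX^T\approx_2I+GG^T$, so $\|X\|^2=O(k)$. With high probability, both dimensions of $X$ are $\tilde O(n/k^2)$.

Apply Proposition 6.5 to $X$, padded with zeros, with $\sigma^2=O(k)$. The setup costs $\tilde O(nk)$, and a product with $\tilde X$ or $\tilde X^T$ costs $\tilde O(n/\sqrt k)$. The matrix $I+\tilde X\tilde X^T$ approximates $I+GG^T$ within a polylogarithmic factor, and its condition number is $\tilde O(k)$. By (C), we can apply its inverse, within a factor $2$, in $\tilde O(n)$ operations. Using this as a preconditioner for $I+GG^T$ in (C), and then using (W), we obtain

$$\mathcal P_1\approx_2(I+G^TG)^{-1},$$

at a cost of $\tilde O(n)$ per application.

Next put $U=W_2/k$ and

$$\mathcal P_2=(\mathcal P_1^{-1}+U^TU)^{-1}=\mathcal P_1-\mathcal P_1U^T(I+U\mathcal P_1U^T)^{-1}U\mathcal P_1 .$$

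The inner matrix has order at most $2k$. It is formed column by column and factorized in $\tilde O(nk)$ operations. After that, an application of $\mathcal P_2$ costs $\tilde O(n)$.

With $Y=k^2I+W_1^TW_1+W_2^TW_2$, we have $\mathcal P_2\approx_2k^2Y^{-1}$ and

$$k^{-2}Y\preceq I+W^TW\preceq3Y .$$

Thus $O(k)$ Chebyshev steps give the first approximation. Applying (C) and (W) once more gives the second. ∎

*Proof of Theorem 6.1.* In case a), $F_1D^{-1}$ is row diagonally dominant and $D$ has condition number at most $\sqrt2$. In case b), $F_1$ is column diagonally dominant. Fact 3.1 therefore provides an operator

$$\Gamma=(I+\Delta)F_1^{-1},\qquad\|\Delta\|\le\tfrac16n^{-3/2}.$$

Since $\|Z\|\le\sqrt{2n}$, we have $\|Q\Gamma^T-Z\|\le1/(4n)$. We restore nonnegativity by setting

$$Z'=Q\Gamma^T+\frac1{4n}\mathbf 1\mathbf 1^T .$$

The entries of $Z'-Z$ lie in $[0,1/(2n)]$. Thus $Z'\ge0$ and $\|Z'-Z\|\le\frac12$. By Lemma 6.2, the column sums of $Z'$ in case a), or its row sums in case b), are at most $2$. If $k<n^{1/4}$, Proposition 4.1 also gives $\|Z'\|^2=O(k^3)$.

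Apply Proposition 6.6 to $Z'$ in case a), and to $Z'^T$ in case b). This gives $\mathcal P\approx_2Y^{-1}$, where now $Y=I+Z'^TZ'\approx I+Z^TZ$. Moreover,

$$\|Y^{-1/2}\Delta Y^{1/2}\|\le\|\Delta\|\sqrt{1+4n}\le\tfrac12 .$$

Together with (4.2), this shows that $\Gamma^T\mathcal P\Gamma\approx H^{-1}$. Conjugate gradients for $H$ with this preconditioner take $O(\log(2/\tau))$ steps, each costing $\tilde O(nk)$. ∎

**Remark 6.7.** The proof does not use the geometry of the grid. It applies to any $L$ with $O(n)$ nonzero entries, nonpositive off-diagonal entries, $L\mathbf 1\ge0$ and (2.1), provided that $M$ is a multiple of the identity.

## 7. Conclusions

For the wind $\beta_t$ with polynomially bounded $t$, and a fixed $\nu\in(0,1]$, the same upwind matrix leads to three problems:

| Problem | Cost in exact arithmetic |
|---|---|
| State equation | $\tilde O(n)$, by [1] |
| CC Newton system, any active set | $\tilde O(n^{5/4})$ |
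| SC Newton system, worst active set | not $O(n^{4/3-\delta})$, unless the sparse systems of Corollary 5.4 have a subquadratic solver |

Under that hypothesis, upwinding and the assumption $L+L^T\succ0$ cannot guarantee an SC preconditioner that is both uniformly effective and of nearly linear cost. For mixed constraints with $\nu\ge\epsilon^2$, the preconditioner of [13] has the best worst-case power of $\sqrt\nu/\epsilon$, unless conjugate gradients can be improved for general seven-point systems with bounded integer entries.

We have not tested the preconditioner of Section 6 numerically, and its logarithmic factors are large. We do not know whether the exponent $5/4$ can be lowered.

## Appendix

*Proof of Lemma 5.2.* We assign disjoint connected sets of cells to the variables. Let $\lambda=O(d)$ be a sufficiently large even integer. *Slab* $r$ consists of the cells whose third coordinate, or height, lies in $[\lambda r,\lambda r+\lambda-1]$.

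For the triple placed at $(p_1,p_2,r)$, define

$$a=\big(8p_1+4(r\bmod2),\ 4p_2,\ \lambda r\big).$$

Its three ports are the cells $a$, $a-e_1$ and $a+e_2$. Attach to them vertical pillars of $2\lambda$ cells, rising from $a$, $a-2e_1$ and $a+2e_2$, respectively. Every pillar has even horizontal coordinates. The pillars are disjoint, because two triples with the same $p_1$, $p_2$ and parity of $r$ are at least two slabs apart.

Consider a wire between pillars at horizontal positions $(i,j)$ and $(i',j')$. Let $r$ be the larger of the levels of its two triples. Both pillars cross slab $r$. Give the wire a color $c\in\{1,\dots,\lambda/2-1\}$, put $\zeta=\lambda r+2c$, and route it through the cells

$$(s,\,j+1,\,\zeta)\quad\text{for }s\text{ between }i\text{ and }i'+1,$$

$$(i'+1,\,s,\,\zeta+1)\quad\text{for }s\text{ between }j+1\text{ and }j' .$$

This route is connected and adjacent to both pillars. It meets no pillar, since each of its cells has an odd horizontal coordinate. It meets no port, since its heights are not multiples of $\lambda$.

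Two routes can meet only if they have the same slab and the same color. In addition, either their initial pillars have the same $j$ and are at distance $O(d)$, or their final pillars have the same $i'$ and are at distance $O(d)$. Each pillar carries at most two wires, so every wire conflicts with $O(d)$ others. Greedy coloring with $\lambda=O(d)$ makes all routes disjoint, at a cost of $\tilde O(d)$ per wire.

The ports, pillars and routes of one variable now form a connected set of $O(\rho d)$ cells. Let the rows of $B$ be the differences along a spanning tree of each such set, together with the form $x_a-x_{a-e_1}-x_{a+e_2}$ for each triple. Let $E$ select one cell from each set.

Extend a given $x$ by a constant on each set and by zero elsewhere. The extension $\tilde x$ satisfies $\|B\tilde x\|=\|Tx\|$ and $\|\tilde x\|^2=O(\rho d)\|x\|^2$.

Conversely, let $\tilde x$ be arbitrary and $x=E^T\tilde x$, so that $\|x\|\le\|\tilde x\|$. The value at a port differs from its variable by a sum of $O(\rho d)$ tree differences, and each tree serves at most $\rho$ ports. The Cauchy–Schwarz inequality gives $\|Tx\|^2=O(\rho^2d)\|B\tilde x\|^2$. ∎

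*Proof of Lemma 6.4.* Put

$$Y=\frac1{2\sigma}\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad\eta=\frac\delta{4\sigma^2},\qquad\ell=\lceil\log_2(2N)\rceil,\qquad g=\sum_{j=0}^{\ell-1}Y^j\mathbf 1 .$$

Since $\|Y\|\le\frac12$, we have $Y^\ell\mathbf 1\le\mathbf 1$. Hence $g\ge\mathbf 1$ and $Yg\le g$. The matrix $\pi$ with entries $\pi_{ij}=Y_{ij}g_j/g_i$ is therefore nonnegative, with row sums at most $1$.

Label the column indices by distinct strings of $\ell$ bits. Assign them independently and uniformly to $\lceil2\ell/\eta\rceil$ buckets. Multiply $\pi$ by the indicator vector of each bucket and, for each bit position, by the indicator vector of the members of that bucket having a one in that position.

Fix a row $i$ and a bucket. The products give the total mass $\mu$ of the row in the bucket. For each position $r$, they also give the bit that carries the larger mass, and the mass $\mu_r$ of the other bit. Let $j$ be the string of majority bits. Every index other than $j$ disagrees with $j$ in some position. Consequently, if $\mu-\sum_r\mu_r$ is positive, then $j$ belongs to the bucket and this number is a lower bound for $\pi_{ij}$. In that case we record it.

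Suppose that $\pi_{ij}>\eta$. By Markov's inequality, with probability at least $\frac12$ the other indices in the bucket of $j$ have total mass at most $\eta/\ell$. Then $j$ is the majority string, and the recorded value is at least $\pi_{ij}-\eta$.

Repeat the procedure $O(\log n)$ times. Let $\hat\pi_{ij}$ be the largest recorded value, or zero if there is none. Then $0\le\hat\pi_{ij}\le\pi_{ij}$, and with high probability $\pi_{ij}-\hat\pi_{ij}\le\eta$ for all $i$ and $j$.

Define the symmetric matrix

$$\hat Y_{ij}=\max\{\hat\pi_{ij}g_i/g_j,\ \hat\pi_{ji}g_j/g_i\}.$$

It satisfies $0\le\hat Y\le Y$ and $Y_{ij}-\hat Y_{ij}\le\eta g_j/g_i$. Hence

$$\sum_j(Y_{ij}-\hat Y_{ij})^2\le\eta\sum_jY_{ij}\frac{g_j}{g_i}\le\eta .$$

Take $S$ to be $2\sigma$ times the upper right block of $\hat Y$. The rows and columns of $X-S$ then have squared norm at most $4\sigma^2\eta=\delta$. The procedure uses $\tilde O(1/\eta)$ products and $\tilde O(N/\eta)$ further operations. ∎
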